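# A Short Proof of the Cost-Scaling Bound for the Quickest Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quickest flow problem asks for the least time in which a prescribed amount of flow can travel from one source to one sink of a dynamic network. Lin and Jaillet solved it in $O(nm\log(n^2/m)\log(nC))$ time for networks with $n$ nodes, $m$ arcs, finite capacities, and integer transit times between $0$ and $C$. Their proof adds a new push/relabel procedure to the cost-scaling algorithm of Goldberg and Tarjan.

We prove the same bound from three short lemmas, using the *Refine* subroutine of Goldberg and Tarjan as an unmodified black box. The algorithm is an approximate binary search on the time horizon, in which three calls to *Refine* suffice to discard a third of the search interval.

## 1 Introduction

In a dynamic network, each arc limits the rate at which flow may enter it and takes a fixed time to traverse. Ford and Fulkerson [5] proved that one static min-cost circulation determines how much flow can get from a source $s$ to a sink $t$ by a deadline $T$. The *quickest flow problem* is the inverse question: the amount $F$ is prescribed, and the earliest possible deadline $T^*$ is sought.

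Binary search on $T$ answers this question with logarithmically many min-cost circulations. Lin and Jaillet [9] showed that, for integer transit times, the whole problem can be solved within the time that the cost-scaling algorithm of Goldberg and Tarjan [7] spends on a single circulation. To do so they gave up the search on $T$ and instead adjusted the value of the static flow inside each scaling phase.

We show that the search on $T$ already achieves this bound, provided that each circulation is computed only approximately and is reused in the next step. A wide search interval needs only a coarse circulation. As the interval shrinks, the required accuracy increases at the rate at which cost scaling supplies it.

### 1.1 Related Work

Burkard, Dlaska and Klinz [3] gave polynomial and strongly polynomial algorithms that search over $T$, using Newton's method and parametric search. Saho and Shigeno [12] developed the approach of Lin and Jaillet into a strongly polynomial $O(nm^2\log^2 n)$ algorithm. Skutella [13] surveys the area. For integer capacities one can also combine binary search with recent min-cost flow algorithms [4, 14]. The resulting bounds depend on the size of the capacities, whereas the bound considered here does not.

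The closest work is that of Lin and Jaillet [9], which contains the only earlier proof of this bound known to us. They minimize a ratio over static flows and derive optimality conditions for it. After every call to *Refine* they run a second push/relabel procedure, *Reduce-Gap*, which brings the ratio close to the potential difference between $s$ and $t$. The analysis of their algorithm takes nine lemmas (3.1–3.7, B.1 and B.2 of [9]). The push counts and the dynamic tree analysis of [7] must then be carried over to the new procedure.

Interleaving an approximate binary search with scaling is an old idea. Orlin and Ahuja [11] used it for minimum mean cycles, Iwano, Misono, Tezuka and Fujishige [8] used it for maximum mean cuts, and McCormick [10] treated both. Our contribution is to make it work for quickest flows.

### 1.2 Our Results

We give a new proof of the following theorem. Its two time bounds are Theorems 3.3 and 3.2 of [9]. As in [9], transit times are also called costs, and arithmetic operations take unit time.

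**Theorem 1.1.** *Consider a feasible quickest flow instance with one source, one sink, $n$ nodes, $m$ arcs, finite real capacities, a real demand $F>0$, and integer costs in $[0,C]$, where $C\ge1$. The optimal time and a quickest flow can be computed with $O(\log(nC))$ calls to* Refine *on a network with $2n-1$ nodes and $m+n$ arcs, and $O(nm+m\log(nC))$ further operations. The total time is*
$$O\big(nm\log(n^2/m)\log(nC)\big)$$
*with dynamic trees, and $O(n^3\log(nC))$ without them.*

The proof makes two changes to the circulation problem of Ford and Fulkerson.

1. Their return arc of cost $-T$ becomes a path of $n$ arcs of cost $-T/n$. Moving $T$ by $O(n\epsilon)$ then moves each cost by only $O(\epsilon)$, which a constant number of calls to *Refine* can repair.
2. When working to accuracy $\epsilon$, we add $\epsilon$ to every cost. The error of an $\epsilon$-optimal circulation then amounts to a delay of at most $4n\epsilon$, whatever the capacities are.

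Besides textbook facts on static flows, we use the theorem of Ford and Fulkerson and the guarantee of Goldberg and Tarjan for fixed costs. Both are stated in Section 2, and both are also used in [9]. We use no result of [9].

**Organization:** Section 2 sets up the circulation problem and determines the horizons for which a given static flow is optimal. Section 3 presents the algorithm and proves Theorem 1.1. Section 4 concludes.

## 2 Mathematical Models and Optimality Conditions

### 2.1 Preliminaries

**Network:** Each arc $e$ of the directed graph $G=(V,E)$ has a finite capacity $u_e\ge0$ and a cost $\tau_e\in\{0,\dots,C\}$. As usual, $G$ is weakly connected and has no loops or parallel arcs, so $n-1\le m<n^2$. Logarithms in time bounds are taken to be at least $1$. The source $s$ and the sink $t$ are distinct. The instance is feasible when some $s$-$t$ path has positive capacity, and we assume this throughout.

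**Flows and Circulations:** A *flow* is a vector $x$ with $0\le x\le u$ that is conserved at every node other than $s$ and $t$, and whose net outflow $v(x)$ from $s$ is nonnegative. A *circulation* is conserved at every node. In $O(nm)$ time, a flow can be decomposed into flows on cycles and on simple $s$-$t$ paths, with the path flows summing to $v(x)$ [1, Section 3.5].

**Residual Network:** The residual network $G(x)$ contains the arc $e$ if $x_e<u_e$. It contains the reverse of $e$, with negated cost, if $x_e>0$. A circulation, or a flow of prescribed value, has minimum cost exactly when its residual network has no negative cycle [1, Theorem 9.1]. We write $d_{st}(x)$ and $d_{ts}(x)$ for the least costs of simple $s$-$t$ and $t$-$s$ paths in $G(x)$. Each is either $+\infty$ or an integer of absolute value at most $(n-1)C$.

**Approximate Optimality:** Given costs $c$ and node potentials $\pi$, the reduced cost of $e=(w,w')$ is $c_e^\pi:=c_e-\pi_w+\pi_{w'}$. For a circulation $x$, the pair $(x,\pi)$ is *$\epsilon$-optimal for $c$* if every arc satisfies
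$$x_e<u_e\ \Rightarrow\ c^\pi_e\ge-\epsilon,\qquad\qquad x_e>0\ \Rightarrow\ c^\pi_e\le\epsilon. \tag{2.1}$$
If every cost changes by at most $\gamma$, an $\epsilon$-optimal pair is $(\epsilon+\gamma)$-optimal for the new costs.

**Theorem 2.1 (Goldberg and Tarjan [7]).** *Consider a connected network with $N$ nodes, $M$ arcs, finite capacities, and costs $c$.*

*(a) Given $\eta>0$ and a pair $(x,\pi)$ that is $2\eta$-optimal for $c$, the subroutine $\mathrm{Refine}(c,\eta,x,\pi)$ returns a pair that is $\eta$-optimal for $c$. It takes $O(NM\log(N^2/M))$ time with dynamic trees, and $O(N^3)$ time without them.*

*(b) If the costs are integers of absolute value at most $K$, where $K\ge1$, then $O(\log(NK))$ calls to* Refine *yield a min-cost circulation.*

### 2.2 Formulations and Optimality Conditions

For a flow $x$ and a real number $T$, put
$$\phi_T(x):=T\,v(x)-\sum_{e\in E}\tau_ex_e,\qquad\qquad F^*(T):=\max_x\ \phi_T(x).$$
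A flow that attains the maximum is a *maximizer for $T$*. The next theorem is due to Ford and Fulkerson, and its continuous-time form to Anderson and Philpott. See [13, Section 3] for a proof.

**Theorem 2.2 ([5, 2]).** *For $T\ge0$, the largest amount that a dynamic flow can send from $s$ to $t$ by time $T$ is $F^*(T)$. It is attained by the temporally repeated flow of any maximizer for $T$: decompose the maximizer, discard the cycles, and feed each path $p$ at its static rate during $[0,\,T-\sum_{e\in p}\tau_e)$.*

The function $F^*$ is the maximum of finitely many nondecreasing affine functions, one for each vertex of the flow polytope. It is therefore continuous and nondecreasing. Also $F^*(0)=0$, and $F^*$ is unbounded by feasibility. Hence
$$F^*(T^*)=F,\qquad\text{and}\qquad F^*(T)\ge F\iff T\ge T^*. \tag{2.2}$$

As in [9], let $r(x):=(F+\sum_e\tau_ex_e)/v(x)$, with $r(x):=\infty$ when $v(x)=0$. If $v(x)>0$, then $r(x)$ is the unique $T$ with $\phi_T(x)=F$. If $v(x)=0$, there is no such $T$. So (2.2) gives
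$$r(x)\ge T^*,\quad\text{with equality if and only if $x$ is a maximizer for }T^*. \tag{2.3}$$

Form the network $\hat G$ by adding to $G$ a *return path* from $t$ to $s$, with $n$ new arcs and $n-1$ new nodes. Give each new arc the capacity $1+\sum_{e\in E}u_e$, which no circulation can saturate. We identify a flow $x$ in $G$ with the circulation in $\hat G$ that carries $v(x)$ on the return path. Every circulation in $\hat G$ arises in this way. Define costs
$$c^T_e:=\begin{cases}\tau_e&\text{if } e\in E,\\ -T/n&\text{if $e$ is on the return path.}\end{cases}$$
The cost of $x$ under $c^T$ is $-\phi_T(x)$. Thus the maximizers for $T$ are the min-cost circulations for $c^T$.

**Lemma 2.1.** *A flow $x$ is a maximizer for $T$ if and only if $G(x)$ has no negative cycle and*
$$-d_{ts}(x)\le T\le d_{st}(x),$$
*where the left inequality is omitted if $v(x)=0$.*

*Proof.* Apply the negative cycle criterion in $\hat G(x)$. Apart from the zero-cost cycles formed by a return arc and its reverse, there are three kinds of simple cycle:

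- a cycle of $G(x)$;
- an $s$-$t$ path of $G(x)$ closed by the return path, which adds $-T$ to its cost;
- if $v(x)>0$, a $t$-$s$ path of $G(x)$ closed by the reversed return path, which adds $T$ to its cost.

The stated conditions say that none of these is negative. □

**Remark:** The optimality conditions of [9, Theorem 1.1] follow at once, although we do not need them. Let $v(x)>0$ and $\rho=r(x)$. A flow $y$ has $r(y)<\rho$ exactly when $\phi_\rho(y)>F=\phi_\rho(x)$. So $x$ minimizes $r$ exactly when it is a maximizer for $\rho$. By Lemma 2.1, this means that $x$ is a min-cost flow of its value and $-d_{ts}(x)\le r(x)\le d_{st}(x)$.

## 3 Cost-Scaling Algorithm

Algorithm 1 maintains an interval $[a,b]$ containing $\min\{T^*,nC\}$, together with a circulation $x$ and potentials $\pi$ in $\hat G$. Each pass through the loop is a *phase* and removes the upper or lower third of the interval. We write $c^T+\epsilon$ for the costs obtained from $c^T$ by adding $\epsilon$ on every arc of $\hat G$.

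---

**Algorithm 1: Quickest Flow**

1. Set $a:=0$, $b:=nC$, $x:=0$, $\pi:=0$.
2. While $b-a>1$:
   - (a) Set $\delta:=(b-a)/3$, $\ T:=b-\delta$, $\ \epsilon:=\delta/(4n)$.
   - (b) For $\eta=4\epsilon,\,2\epsilon,\,\epsilon$ in turn, set $(x,\pi):=\mathrm{Refine}(c^T+\epsilon,\eta,x,\pi)$.
   - (c) If $\phi_T(x)\ge F$, set $b:=b-\delta$. Otherwise set $a:=a+\delta$.
3. Compute a maximizer for $\lfloor a\rfloor+\frac12$ and a maximizer for $\lfloor a\rfloor+\frac32$. Let $z$ be one of the two with the least ratio $r$.
4. Return $r(z)$ and the temporally repeated flow of $z$ with horizon $r(z)$.

---

The analysis needs two lemmas. Lemma 3.1 shows that the calls to *Refine* receive valid input, so that Step 2(b) ends with an $\epsilon$-optimal pair. Lemma 3.2 shows that this pair is accurate enough for the test in Step 2(c).

**Lemma 3.1.** *Whenever Step 2(b) begins, $(x,\pi)$ is $8\epsilon$-optimal for $c^T+\epsilon$.*

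*Proof.* In the first phase $T=2\delta=8n\epsilon$. Every cost is then at least $-7\epsilon$, so the claim holds for $x=0$ and $\pi=0$.

In a later phase, mark the parameters of the preceding phase with a prime. Then $\delta'=3\delta/2$ and $\epsilon'=3\epsilon/2$. By induction and Theorem 2.1(a), the pair is $\epsilon'$-optimal for $c^{T'}+\epsilon'$. Depending on the outcome of the preceding test, $T'$ equals $b$ or $b-3\delta/2$. In both cases $|T-T'|\le\delta=4n\epsilon$. Each cost has therefore changed by at most
$$|T-T'|/n+|\epsilon-\epsilon'|\le 9\epsilon/2.$$
The claim follows because $3\epsilon/2+9\epsilon/2\le8\epsilon$. □

**Lemma 3.2.** *If $(x,\pi)$ is $\epsilon$-optimal for $c^T+\epsilon$, then $\phi_T(x)\ge F^*(T-4n\epsilon)$.*

*Proof.* Write $c:=c^T+\epsilon$, and let $\|\cdot\|$ denote the sum of a circulation over all arcs of $\hat G$. Let $y$ be a maximizer for $T-4n\epsilon$. Since $\tau\ge0$, we may discard the cycles in a decomposition of $y$ in $G$, and so assume that $y$ is a sum of flows on simple $s$-$t$ paths. Such a path and the return path together have fewer than $2n$ arcs. Hence $\|y\|\le2n\,v(y)$.

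By (2.1), $x_e>y_e$ implies $c^\pi_e\le\epsilon$, and $x_e<y_e$ implies $c^\pi_e\ge-\epsilon$. So every arc of $\hat G$ satisfies
$$c^\pi_e\,(x_e-y_e)\le\epsilon\,|x_e-y_e|\le\epsilon\,(x_e+y_e).$$
Sum over all arcs. The potentials cancel because $x$ and $y$ are circulations, and we obtain
$$\phi_T(y)-\phi_T(x)+\epsilon\|x\|-\epsilon\|y\|\ \le\ \epsilon\|x\|+\epsilon\|y\|.$$
The terms $\epsilon\|x\|$ cancel as well. Therefore
$$\phi_T(x)\ \ge\ \phi_T(y)-2\epsilon\|y\|\ \ge\ \phi_T(y)-4n\epsilon\,v(y)\ =\ F^*(T-4n\epsilon).\qquad\square$$

**Remark:** The cancellation of $\epsilon\|x\|$ is the reason for adding $\epsilon$ to the costs. Without the shift, $x$ could carry a huge amount of flow around a cycle of small positive cost. The shift makes the relaxation of complementary slackness one-sided, as in the scaling algorithms of Gabow and Tarjan [6]. The nearest statement in [9] is Lemma B.1, which assumes that the admissible network is acyclic. Lemma 3.2 assumes only (2.1), so we never have to look inside *Refine*.

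**Correctness:** The loop locates $\min\{T^*,nC\}$ to within one unit. The integrality of the costs then gives the exact answer.

**Theorem 3.1.** *Algorithm 1 returns $T^*$ and a quickest flow.*

*Proof.* Let $S:=\min\{T^*,nC\}$. Initially $S\in[a,b]$, and Step 2(c) preserves this:

- If $\phi_T(x)\ge F$, then $F^*(T)\ge F$. By (2.2), $S\le T^*\le T=b-\delta$.
- If $\phi_T(x)<F$, then $F^*(T-4n\epsilon)<F$ by Lemmas 3.1 and 3.2. Since $T-4n\epsilon=a+\delta$, (2.2) gives $T^*>a+\delta$. Also $nC\ge b>a+\delta$, so $S>a+\delta$.

Each phase multiplies $b-a$ by $2/3$, so the loop ends. At that point $b-a\le1$, and thus $S\in[j,j+1]$ for some $j\in\{\lfloor a\rfloor,\lfloor a\rfloor+1\}$.

Let $y$ be the maximizer for $j+\frac12$ found in Step 3. By Lemma 2.1, the horizons for which $y$ is a maximizer form a closed interval $I$ whose finite endpoints are integers. Since $I$ contains $j+\frac12$, it contains $[j,j+1]$, and hence $S$. If $S\ne T^*$, then $T^*>S=nC$. In that case the right endpoint $d_{st}(y)$ of $I$ exceeds $(n-1)C$ and must be infinite. So $T^*\in I$ in both cases.

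By (2.3), $T^*\le r(z)\le r(y)=T^*$, and $z$ is a maximizer for $T^*$. By Theorem 2.2, its temporally repeated flow sends $F^*(T^*)=F$ units by time $T^*$. □

**Time complexity:** It remains to count the calls to *Refine*.

*Proof of Theorem 1.1.* There are $L=\lceil\log_{3/2}(nC)\rceil$ phases. Each makes three calls to *Refine* and performs $O(m)$ other operations. The costs and tolerances in these calls are multiples of $1/(4n\cdot3^L)$, so a common rescaling turns them into integers of $O(\log(nC))$ bits.

In Step 3, multiplying the costs by $2n$ makes them integers of absolute value at most $2nC+3$. By Theorem 2.1(b), the two maximizers take $O(\log(nC))$ further calls. Step 4 is one flow decomposition and takes $O(nm)$ time.

All calls are made on $\hat G$, which has $2n-1$ nodes and $m+n\le3m$ arcs. By Theorem 2.1(a), each takes $O(nm\log(n^2/m))$ time with dynamic trees and $O(n^3)$ time without them. Together with Theorem 3.1, this proves the theorem. □

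## 4 Conclusions and Future Research

The bound of Lin and Jaillet follows from a search on the time horizon whose accuracy is tied to the scaling parameter. Because the proof uses only the input and output conditions of *Refine*, any other implementation meeting those conditions can be substituted without further analysis.

The number of phases depends on $C$, so the algorithm is not strongly polynomial. We leave open whether an equally simple search can match or improve the strongly polynomial bound of Saho and Shigeno [12].
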